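\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\eps}{\varepsilon}

\title{Passes and Overrides: The Price of Not Observing Declined Deals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what an investor loses by not observing the returns of declined deals when due diligence is delegated and bonuses are capped. A risk neutral agent with limited liability privately knows the quality of the deal flow and chooses hidden diligence on $N$ deals at once, using a known technology. Total pay is at most $BN$, where $B$ exceeds the cost of examining a deal. We assume finitely many states, identified by returns, and a quadratic growth condition on surplus. One prior free menu of contracts comes within $O(\log^2 N)$ of first best total profit at every deal flow. At deal flows satisfying a regularity condition it loses at most $(\kappa/B+o(1))\log N$, where $\kappa$ is the cost of efficient diligence times the smallest investment loss per unit of Kullback--Leibler evidence. Among mechanisms whose loss is subpolynomial at every deal flow, this coefficient is optimal once $B$ exceeds a threshold independent of $N$. If declined returns are observed, the loss can be made to grow arbitrarily slowly. If the investor never overrides a pass, a linear loss can be unavoidable.
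\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how well an investment committee can motivate due diligence when it sees only the returns of the deals it funds. \citet{KL} derive optimal three tier and threshold contracts for a single deal whose return is observed even after a pass. They also show that this observation can be replaced by investing blindly with probability $\epsilon$ and multiplying the bonus by $1/\epsilon$, and they leave open the tradeoff that arises when bonuses are capped. We settle the leading order of that tradeoff for a large fund, in a model with general diligence technologies and no prior information about the quality of the deal flow.

The model has three frictions. The agent's diligence is hidden, his findings are private, and he alone knows how good his deal flow is. The third friction makes declined deals important. A strong portfolio may come from careful selection among mediocre deals, or from no selection among excellent ones. The funded deals can look identical in the two cases, while the declined deals look different. To see them, the principal must override the agent and fund deals that she expects to lose money.

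We measure loss as the shortfall of total profit, over all $N$ deals, from what the principal would earn if she knew the deal flow, observed diligence, and paid only its cost. Both parties are risk neutral, the principal knows the technology, and diligence on all deals is chosen at once. Under an identification assumption and a quadratic growth assumption, we obtain three results.
\begin{enumerate}
\item[$(i)$] With total pay capped at $BN$, where $B$ exceeds the cost of examining a deal, one menu of contracts loses $O(\log^2N)$ at every deal flow. At regular deal flows (Definition~\ref{def:regular}) it loses at most $(\kappa/B+o(1))\log N$. In the binary model of \citet{KL},
\[
\kappa=\text{cost of efficient diligence}\times
\frac{1-\E[\text{return}\mid\text{pass}]}
{\KL(\text{return}\mid\text{pass}\ \|\ \text{return}\mid\text{invest})}.
\]
\item[$(ii)$] Any mechanism whose loss is subpolynomial at every deal flow loses at least $(\kappa/\max\{B,B_0\}-o(1))\log N$ at a regular deal flow, where $B_0$ depends on the deal flow but not on $N$ or $B$. The coefficient in $(i)$ is therefore exact for $B\ge B_0$.
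\item[$(iii)$] The logarithm is due to the missing returns. If declined returns are observed, the loss can be held below any diverging sequence. Overrides are also essential. In the binary model, refusing to override at a weak deal flow forces a loss linear in $N$ at that deal flow or a nearby one, even without a cap (Theorem~\ref{thm:linear} gives the conditions).
\end{enumerate}

Thus a logarithmic number of overrides can stand in for the entire record of declined deals. By comparison, in the leading example of \citet{KL}, the best deal by deal contract loses $N/12$ even though the deal flow is known and every return is observed.

\subsection{Literature}

The paper draws on work on paying for information, on linking many tasks in one contract, and on audits and exploration.

\paragraph{Paying for information.}
The closest paper is \citet{KL}, whose binary model is our leading case. \citet{LHSW}, \citet{HSLW} and \citet{Wu} optimize bounded rewards for information acquisition. \citet{CR} and \citet{WZ} study flexible learning under liability limits, and \citet{Xia} allows the principal to see only a noisy signal of the state. Our identification assumption includes the full rank condition used there. In these papers the prior is commonly known and the outcome used for payment is observed whatever the principal decides. The use of randomized decisions to score predictions about unchosen actions is developed by \citet{CKRS}, and the missing data problem is known as selective labels \citep{LKLLM}.

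\paragraph{Linking many tasks.}
Pooling independent tasks is known to reduce agency costs \citep{Diamond,Laux,JS}. \citet{BG} derive threshold contracts under a cap on pay, and \citet{STT} quantify the gain from bundling. \citet{FII} find the optimal rate of convergence to the first best as free data on a single action accumulate, and \citet{Chassang} builds prior free contracts that track a linear benchmark. In our setting the data needed to evaluate the agent must be bought with bad investments, and the question is how much to buy.

\paragraph{Audits and exploration.}
The confounding of type and effort goes back to \citet{LT}. Correlated signals can remove information rents \citep{CM,RS,MR}, although limited liability can prevent this \citep{DG}. The substitution between the probability of an audit and the size of the stakes is familiar from \citet{Becker} and \citet{MP}. Our optimality criterion and our change of measure argument follow \citet{LR} and \citet{GL}. There, a decision maker explores to learn the best action. Here the agent already knows it, and exploration serves to remove the rent of another type. Our use of the polynomial dependence of expected pay on a sampled distribution is related to Bernoulli factories \citep{KO,DHKN}. To our knowledge, neither the logarithmic rate nor its coefficient was known for delegated screening.

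\section{Model}
\label{sec:model}

A principal (she) considers $N$ deals with the help of an agent (he). Both are risk neutral. Declining a deal yields the safe return $1$, and funding it yields a return $v$ in a finite set $V\subset\mathbb{R}_+$. Each deal has a state $\theta$ in a finite set $\Theta$, and its return has probability mass function $f_\theta$. Deals are independent, with states drawn from $p\in\Delta(\Theta)$. We call $p$ the \emph{deal flow}, or the agent's type. The agent knows $p$. The principal knows everything about the model except $p$.

Write $f_p=\sum_\theta p_\theta f_\theta$. The expected excess return of a distribution $g$ is $x(g)=\sum_v g(v)(v-1)$, and $x_\theta=x(f_\theta)$. We use $x^+$ and $x^-$ for positive and negative parts, $|\cdot|$ for the Euclidean norm, and $\KL(g\|g')=\sum_v g(v)\log(g(v)/g'(v))$, with natural logarithms.

To examine a deal, the agent chooses an \emph{experiment} $e$ from a compact set $\mathcal E$ and pays a continuous cost $c(e)\ge0$. The experiment produces a signal $\sigma$ in a finite set $\Sigma$ with probability $e(\sigma|\theta)$, independently of the return given the state.

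\begin{assumption}[Identification]\label{asp:id}
The distributions $f_\theta$ have full support and are linearly independent. Some experiment is free, and every free experiment is uninformative about the state.
\end{assumption}

A \emph{policy} $z=(e,A)$ runs $e$ and funds the deal if $\sigma\in A\subseteq\Sigma$. It funds a deal of state $\theta$ with probability $y_\theta(z)=\sum_{\sigma\in A}e(\sigma|\theta)$. Its surplus, and the first best surplus, are
\[
s(p,z)=\sum_\theta p_\theta x_\theta y_\theta(z)-c(e),
\qquad s(p)=\max_z s(p,z).
\]
Maximizers are called \emph{efficient}. The regret of an experiment at $p$ is $\reg(e)=s(p)-\max_A s(p,(e,A))$. The distance between policies $(e,A)$ and $(e',A')$ is $|e-e'|+\one\{A\ne A'\}$.

\begin{assumption}[Quadratic growth]\label{asp:growth}
For every $p$ there is $\alpha(p)>0$ such that $s(p)-s(p,z)\ge\alpha(p)d^2$ whenever $z$ is at distance $d$ from the set of efficient policies.
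\end{assumption}

Assumption~\ref{asp:growth} holds for every finite $\mathcal E$. It also holds in the model of \citet{KL} with strongly convex costs (Section~\ref{sec:binary}).

\subsection{Contracts}

A \emph{mechanism} is a finite menu of contracts, to which the principal commits. The timing is as follows.
\begin{enumerate}
\item The agent selects a contract and privately chooses experiments $e_1,\dots,e_N$.
\item He observes all $N$ signals and sends a message from a finite set specified by the contract.
\item The contract determines, possibly at random, which deals are funded. Let $a_i\in\{0,1\}$ indicate that deal $i$ is funded.
\item The returns of funded deals are observed. The agent receives $t\in[0,BN]$, which may depend on the message, the contract's randomization, and the observed returns.
\end{enumerate}
We assume $B>\max_e c(e)$ throughout. In the \emph{fully observable} variant, $t$ may depend on all returns.

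A strategy consists of a contract, $N$ experiments, and a map from signal profiles to messages. Best responses exist by compactness. Our results hold for every selection of best responses, so tie breaking plays no role. The principal's \emph{loss} at $p$ is
\[
L_N(p)=Ns(p)-\E\Big[\sum_i a_i(v_i-1)-t\Big].
\]
Let $U_N(p)\ge0$ be the agent's expected payment less his costs, and let $g_{i\sigma}$ be the return distribution of deal $i$ given its signal $\sigma$. Funding is independent of returns given the signals. Hence
\begin{equation}\label{eq:loss}
L_N(p)=U_N(p)+\sum_i\Big(\reg(e_i)+\E\big[x(g_{i\sigma_i})^+-a_i\,x(g_{i\sigma_i})\big]\Big),
\end{equation}
and every term is nonnegative. The loss consists of rent, inefficient diligence, and inefficient funding.

A principal who does not know $p$ wants a mechanism that performs well for each $p$. Following \citet{LR}, we call a sequence of mechanisms \emph{consistent} if $L_N(p)=o(N^{a})$ for every $p$ and every $a>0$.

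\section{Optimal Contracts}
\label{sec:optimal}

Call $p$ \emph{active} if diligence is strictly worthwhile, that is, if $s(p)>\max\{0,x(f_p)\}$. For each active $p$, fix an efficient policy $z^*=(e^*,A^*)$, with cost $c^*>0$. Under $p$ and $e^*$, let $g_\sigma$ be the return distribution given a signal $\sigma$ of positive probability. Let $p_+$ be the distribution of the state given $\sigma\in A^*$, and let $g_+=f_{p_+}$ be the return distribution of the efficient portfolio. Activity implies $g_+\ne f_p$, so $g_\sigma\ne g_+$ for some $\sigma$.

\begin{definition}[Price of evidence]\label{def:price}
For active $p$, let
\[
\lambda(p)=\min_{\sigma:\,g_\sigma\ne g_+}\frac{x(g_\sigma)^-}{\KL(g_\sigma\|g_+)},
\qquad \kappa(p)=c^*\lambda(p).
\]
\end{definition}

\begin{definition}[Regular deal flow]\label{def:regular}
An active $p$ is regular if its efficient policy is unique and at least one of the following holds.
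\begin{enumerate}
\item[(a)] There is $\alpha>0$ with $\reg(e)\ge\alpha|e-e^*|$ for all $e$.
\item[(b)] For each $\sigma\notin A^*$, some experiment has a signal whose indicator has nonzero covariance with $g_\sigma(v)/g_+(v)$ under the deal flow $p_+$.
\end{enumerate}
\end{definition}

Given uniqueness, (a) is automatic when $\mathcal E$ is finite. Condition (b) covers interior optima in the binary model. Uniqueness also implies that every signal has positive probability and $x(g_\sigma)\ne0$, since otherwise it could be moved into or out of $A^*$ at no loss.

The formula for $\kappa$ has a simple source. Type $p$ must be reimbursed about $Nc^*$. Type $p_+$ can reproduce his portfolio for free by recommending deals at random. Funding $m$ deals reported as $\sigma$ costs $m\,x(g_\sigma)^-$, and lets this imitator escape detection with probability about $\exp(-m\,\KL(g_\sigma\|g_+))$. Removing a rent of order $N$ therefore costs about $\lambda(p)\log N$. Finally, the principal need only audit when she pays, and the cap lets her pay with probability as low as $c^*/B$.

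\begin{theorem}[The price of unobserved returns]\label{thm:main}
Suppose Assumptions~\ref{asp:id} and~\ref{asp:growth} hold.
\begin{enumerate}
\item[(i)] There is a sequence of mechanisms with $L_N(p)=O(\log^2N)$ at every $p$, and
\[
\limsup_{N\to\infty}\frac{L_N(p)}{\log N}\le\frac{\kappa(p)}{B}
\quad\text{at every regular }p.
\]
\item[(ii)] For every regular $p$ there is a finite $B_0(p)$, independent of $B$, such that every consistent sequence of mechanisms satisfies
\[
\liminf_{N\to\infty}\frac{L_N(p)}{\log N}\ge\frac{\kappa(p)}{\max\{B,B_0(p)\}}.
\]
\end{enumerate}
In particular, at regular $p$ and for $B\ge B_0(p)$, the best loss attainable by consistent mechanisms is $(\kappa(p)/B+o(1))\log N$.
\end{theorem}

The proof is in Appendix~\ref{apx:main}. The intuition above considers one imitator, whereas the mechanism must deter a continuum of types, each able to vary diligence across deals and to coordinate all $N$ reports. Two forces shape the construction.
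\begin{enumerate}
\item \textbf{Nearby deviations.} A sample of $m$ deals locates $p$ only to within $m^{-1/2}$. Conceding that error on every deal would cost $N/\sqrt m$, and balancing this against $m$ gives $N^{2/3}$. Our contract does not try to detect nearby deviations. In expectation it pays the portfolio's excess return, less a hurdle indexed to the sampled deal flow, less a quadratic penalty. Limited liability and the cap distort this payment, and we cancel the distortion exactly in value and slope.
\item \textbf{Distant deviations.} These fail a statistical test and forfeit the bonus. A small sample suffices against any deviation that involves appreciable effort, because the effort is wasted when the test fails. Only deviations that are almost free require a sample of order $\log N$.
\end{enumerate}

At a regular $p$, we have $\kappa(p)=0$ exactly when two accepted signals predict different return distributions. The agent can then demonstrate diligence by grading the deals that are funded anyway. The logarithmic cost arises when efficient diligence treats all accepted deals alike, as it does whenever signals are binary.

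The next result confirms that this cost comes from the missing returns.

\begin{theorem}[Observable returns]\label{thm:observed}
Under Assumptions~\ref{asp:id} and~\ref{asp:growth}, in the fully observable variant, for every sequence $\omega_N\to\infty$ there are mechanisms with $L_N(p)=O(\omega_N)$ at every $p$.
\end{theorem}

\subsection{Binary Environments}
\label{sec:binary}

In the \emph{binary model} of \citet{KL}, the states are $l$ and $h$, with $x_l<0<x_h$ and return distributions of common support. We identify $p$ with the probability of $h$. The agent chooses an accuracy $\gamma\in[\frac12,1]$, and his signal $\sigma_l$ or $\sigma_h$ matches the state with probability $\gamma$. We take $c$ to be continuous, increasing and strongly convex, with $c(\frac12)=0$. Write $\gamma^*$ for the efficient accuracy at an active $p$.

\begin{corollary}\label{cor:binary}
The binary model satisfies Assumptions~\ref{asp:id} and~\ref{asp:growth}. An active $p$ is regular if $\gamma^*<1$, or if $\gamma^*=1$ and $c'(1)<px_h-(1-p)x_l$. At such $p$,
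\[
\kappa(p)=c(\gamma^*)\,\frac{1-\E[v\mid\sigma_l]}{\KL(g_{\sigma_l}\|g_{\sigma_h})}>0.
\]
\end{corollary}

A committee may be unwilling to fund deals that diligence has found wanting. Say that a mechanism \emph{never overrides at $p$} if, under the best response of type $p$, it almost surely funds no deal with $x(g_{i\sigma_i})<0$.

\begin{theorem}[Overrides are necessary]\label{thm:linear}
In the binary model, let $p$ be active, with $x(f_p)<0$ and $p<\gamma^*$. There are $p'>p$ and $\zeta>0$ such that, for every $N$, every mechanism that never overrides at $p$ satisfies
\[
L_N(p)+L_N(p')\ge\zeta N.
\]
This holds even if payments are uncapped.
\end{theorem}

The conditions hold whenever diligence is worthwhile, good deals are a minority, and the average deal loses money. Proofs for this subsection are in Appendix~\ref{apx:additional}.

\section{Numerical Example}
\label{sec:numerical}

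We use the example of \citet{KL}. Returns lie in $\{0,1,2\}$, with $f_l=(\frac35,\frac15,\frac15)$, $f_h=(\frac15,\frac15,\frac35)$, and $c(\gamma)=\frac1{15}(\gamma-\frac12)^2$. The active deal flows are $p\in(\frac1{24},\frac{23}{24})$. All are regular, with $\gamma^*=1$ and $c^*=\frac1{60}$. An override costs $\frac25$ and yields evidence $\KL(f_l\|f_h)=\frac25\log3$. Hence $\kappa(p)=1/(60\log3)$.

\paragraph{Contracts.}
Take $p=\frac12$, where the first best surplus is $\frac{11}{60}$ per deal. The optimal single deal contract found by \citet{KL} pays a bonus of $\frac16$ and earns an excess profit of $\frac1{10}$. We give the fund level mechanism the same cap per deal, $B=\frac16$. One may take $B_0(\frac12)=\frac1{50}$ (Appendix~\ref{apx:example}), so Theorem~\ref{thm:main} is exact here.

\paragraph{Results.}
Table~\ref{tab:loss} compares the losses.

\begin{table}[ht]
\caption{Total loss on $N$ deals at $p=\frac12$ and $B=\frac16$.}
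\label{tab:loss}
\centering\small
\begin{tabular}{llll}
\toprule
Contract & Declined returns & Deal flow & Loss\\
\midrule
Deal by deal threshold & observed & known & $N/12$\\
Fund level (Theorem~\ref{thm:observed}) & observed & private & $O(\omega_N)$, for any $\omega_N\to\infty$\\
Fund level (Theorem~\ref{thm:main}) & unobserved & private & $\big(\frac1{10\log3}+o(1)\big)\log N$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Interpretation.}
To leading order, the principal audits one fund in ten, funds about $2.3\log N$ declined deals when she does, and pays a bonus close to the cap if the audit supports the agent's reports. The lower order terms in our construction vanish slowly, so these figures should not be read as a calibration for small funds.

\section{Conclusion}

When a large fund delegates screening to an agent who privately knows his deal flow, bounded bonuses and logarithmically many overrides recover almost all of the first best profit at regular deal flows. For caps above a threshold, the remaining cost has an exact leading coefficient, which is inversely proportional to the cap.

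The results are asymptotic and pointwise in $p$. They rely on risk neutrality, commitment to random audits, a known technology, and diligence chosen before any signal is seen. We have not determined the coefficient for $B<B_0(p)$, or the loss when the agent examines deals sequentially.

\paragraph{Managerial implications.}
Portfolio returns alone need not separate skill in selection from luck in sourcing. Two practices can do so: occasionally funding a small random sample of declined deals, and, where diligence is fine enough, asking professionals to grade the deals they recommend. Overrides are best spent on the category of declined deals that gives the most evidence per dollar of expected loss.

\appendix

\section{Proofs for Optimal Contracts}
\label{apx:main}

We use the bounded differences inequality \citep{McD}: if $Y$ is a function of $n$ independent variables and changing any one of them changes $Y$ by at most $w$, then $\Pr[Y-\E Y\ge y]$ and $\Pr[Y-\E Y\le-y]$ are each at most $\exp(-2y^2/(nw^2))$ for $y>0$. All concentration bounds below are instances of it, applied coordinatewise to vectors.

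\subsection{The Contract for One Deal Flow}

\paragraph{Parameters.}
Fix a sequence $\rho=\rho_N\to\infty$ with $\rho\le(\log N)^{1/4}$, and set $\eps=1/\rho$ and $k=\lceil\rho^3\rceil$. Let
\[
\iota(e)=\max_{\theta,\theta'}\sum_\sigma|e(\sigma|\theta)-e(\sigma|\theta')|,
\]
and let $\bar\iota(y)$ be the supremum of the average of $\iota$ over finite lists of experiments with average cost at most $y$. By compactness and Assumption~\ref{asp:id}, for each $\eta>0$ there is $C_\eta$ with $\iota\le\eta+C_\eta c$. Hence $\bar\iota(y)\to0$ as $y\to0$. Set $\delta=\eps+\bar\iota(\eps)$, so that $\delta\to0$. These sequences do not depend on $p$.

Now fix an active $p$. In this subsection and the next, constants $C$, error terms, and the phrase ``large $N$'' may depend on the model, $B$, $(\rho_N)$ and $p$. They never depend on the true type or on the strategy of the agent who takes the contract.

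Let $\Sigma^*$ be the set of signals with positive probability under $p$ and $e^*$. Let $\pi^*$ be the joint law of signal and return, which has full support on $\Sigma^*\times V$. Let $\sigma^\circ$ attain the minimum in Definition~\ref{def:price}, and put
\[
D=\KL(g_{\sigma^\circ}\|g_+),\qquad
m=\Big\lceil(1+\delta^{1/3})\frac{\log N}{D}\Big\rceil,\qquad
\beta=\frac{c^*+\sqrt\eps}{B}.
\]
For large $N$ we have $m\ge k$ and $\beta<1$.

\paragraph{A lower bound on the agent's cost.}
The agent will send a report $r_i\in\Sigma^*$ for each deal. Let $\hat\pi$ be the empirical distribution of the $N$ pairs $(r_i,v_i)$, including those whose return is not observed. By linear independence, there is a linear map $M:\mathbb{R}^V\to\mathbb{R}^\Theta$ sending $f_\theta$ to the $\theta$th unit vector. For $\pi\in\Delta(\Sigma^*\times V)$ define the affine functions
\begin{gather*}
\mathsf p(\pi)=M\sum_r\pi(r,\cdot),\qquad
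\val(\pi)=\sum_{r\in A^*}\sum_v\pi(r,v)(v-1),\\
b(\pi)=\val(\pi)-s(\mathsf p(\pi),z^*)-\sum_{\theta:\,p_\theta=0}|x_\theta|\,\mathsf p_\theta(\pi).
\end{gather*}
Here $s(\cdot,z^*)$ is extended to $\mathbb{R}^\Theta$ by its formula. Thus $b$ is the portfolio's excess return less an indexed hurdle, and $b(\pi^*)=c^*$.

\begin{lemma}\label{lem:cost}
There is $K\ge0$, independent of $N$, with the following property. If a type $p'$ uses experiments of average cost $\bar c$ and any reporting rule, and $\bar\pi=\E\hat\pi$, then
\[
\mathsf p(\bar\pi)=p',\qquad
\val(\bar\pi)-b(\bar\pi)\ge s(p',z^*),\qquad
\bar c\ge b(\bar\pi)-K|\bar\pi-\pi^*|^2.
\]
\end{lemma}

\begin{proof}
The return marginal of $\bar\pi$ is $f_{p'}$. This gives the first claim, and the second follows from the definition of $b$.

Let $\bar a_i(\sigma)$ be the probability that $r_i\in A^*$ when signal $i$ is set to $\sigma$ and the other signals are drawn from their laws. Put $y_\theta=\frac1N\sum_{i,\sigma}e_i(\sigma|\theta)\bar a_i(\sigma)$ and $y^*=y(z^*)$. The pair $(y,\bar c)$ is an average of the funding probabilities and costs of policies. Efficiency of $z^*$ at $p$ therefore gives $\bar c\ge c^*+\sum_\theta p_\theta x_\theta(y_\theta-y^*_\theta)$.

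By independence across deals, $M\sum_{r\in A^*}\bar\pi(r,\cdot)=(p'_\theta y_\theta)_\theta$ and $\val(\bar\pi)=\sum_\theta p'_\theta x_\theta y_\theta$. Hence
\[
\bar c\ge\val(\bar\pi)-s(p',z^*)-\sum_\theta(p'_\theta-p_\theta)x_\theta(y_\theta-y^*_\theta).
\]
If $p_\theta=0$, the summand is at most $|x_\theta|p'_\theta$. If $p_\theta>0$, use
\[
p_\theta(y_\theta-y_\theta^*)=(p'_\theta y_\theta-p_\theta y^*_\theta)-(p'_\theta-p_\theta)y_\theta.
\]
Both differences on the right are linear functions of $\bar\pi-\pi^*$. So the summand is at most $C|\bar\pi-\pi^*|^2$.
\end{proof}

\paragraph{The contract $S_p$.}
Let
\[
G(\pi)=b(\pi)+\frac\rho N-(K+2)|\pi-\pi^*|^2,
\qquad \bar G(\pi)=G(\pi)+|\pi-\pi^*|^2.
\]
Both functions are concave. Let $\ell$ be an affine function of size $O(\eps^3)$ on the simplex, to be chosen in Lemma~\ref{lem:pay}.
\begin{enumerate}
\item Every deal with $r_i\in A^*$ is funded.
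\item If at least $N\pi^*(\sigma^\circ)/2$ deals are reported as $\sigma^\circ$, an audit takes place with probability $\beta$. The principal draws $k$ deals from all $N$ deals, and $m$ deals from those reported as $\sigma^\circ$. All draws are uniform, independent and with replacement, and every deal drawn is funded. Let $\tilde\pi$ be the empirical distribution of (report, return) in the first sample, and $\tilde g$ that of returns in the second.
\item The agent receives $(N/\beta)(G+\ell)(\tilde\pi)$ if there is an audit and the following three tests are passed. Otherwise he receives nothing.
\[
\text{(T0) }\sum_{r\in A^*,\,v}(\hat\pi-\pi^*)(r,v)^2\le\eps^2,\qquad
\text{(T1) }|\tilde\pi-\pi^*|\le2\eps,\qquad
\text{(T2) }|\tilde g-g_{\sigma^\circ}|\le\sqrt\eps.
\]
\end{enumerate}
The payment uses only funded returns. Under (T1) we have $(G+\ell)(\tilde\pi)=c^*+O(\eps)$, so the payment lies in $[0,BN]$ for large $N$. In the fully observable variant, we use the same payments but fund only the deals in step 1.

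Given all reports and returns, the expected payment is $NH(\hat\pi)$, where
\[
H(\pi)=\chi(\pi)\,\psi(\pi)\,\E_\pi\big[\one\{\text{T1}\}(G+\ell)(\tilde\pi)\big].
\]
Here $\chi$ indicates that (T0) and the frequency condition in step 2 hold, $\psi$ is the probability of passing (T2), and $\E_\pi$ refers to $k$ independent draws from $\pi$. Note that $0\le H\le C$.

\begin{lemma}\label{lem:pay}
For large $N$, the function $\ell$ can be chosen so that
\begin{enumerate}
\item[(a)] $|H(\pi)-G(\pi)|\le|\pi-\pi^*|^2$ if $|\pi-\pi^*|\le\eps$;
\item[(b)] $H(\pi)\le\bar G(\pi)$ if $|\pi-\pi^*|\le6\eps$;
\item[(c)] $H(\pi)\le\eps/2$ if $|\pi-\pi^*|\ge3\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the ball of radius $\eps$ around $\pi^*$ in the simplex. On $\mathcal B$ we have $\chi=1$, and the return distribution given $\sigma^\circ$ is within $C\eps\le\sqrt\eps/2$ of $g_{\sigma^\circ}$. So (T1) and (T2) fail with probabilities at most $Ce^{-k\eps^2/C}$ and $Ce^{-m\eps/C}$. Since $m\ge k\ge\eps^{-3}$, we have $k\eps^2\ge k^{1/3}$ and $m\eps\ge m^{1/3}$.

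The probability of a given sample sequence is a product of $k$ (or $m$) factors. On $\mathcal B$ these factors are bounded away from zero and have bounded derivatives. The first two derivatives of the product are therefore at most $Ck^2$ (or $Cm^2$) times the product itself. Summing over the failing sequences shows that their contribution is $O(\eps^3)$ in the $C^2(\mathcal B)$ norm, because $n^2e^{-n^{1/3}/C}=O(1/n)$.

For a polynomial $Y$ of degree at most two on the simplex, with supremum norm $\|Y\|$, the difference $\E_\pi Y(\tilde\pi)-Y(\pi)$ is such a polynomial of norm at most $C\|Y\|/k$. It follows that the linear operator $\mathcal HY(\pi)=\psi(\pi)\E_\pi[\one\{\text{T1}\}Y(\tilde\pi)]$ satisfies
\[
\|\mathcal HY-Y\|_{C^2(\mathcal B)}\le C\eps^3\|Y\|.
\]
Consider the map that sends an affine $\ell$ to the first order Taylor polynomial of $\mathcal H\ell$ at $\pi^*$. It is within $C\eps^3$ of the identity, so it has a bounded inverse. We can thus choose $\ell$, with $\|\ell\|=O(\eps^3)$, such that $\mathcal H(G+\ell)$ and $G$ have the same value and gradient at $\pi^*$. On $\mathcal B$ we have $H=\mathcal H(G+\ell)$, and the Hessian of $H-G$ is $O(\eps^3)$. This proves (a), and also (b) on $\mathcal B$.

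Suppose $\eps<|\pi-\pi^*|\le6\eps$. The function $G+\ell$ is positive on a ball of fixed radius around $\pi^*$, and $\tilde\pi$ leaves this ball with probability at most $Ce^{-k/C}$. By concavity,
\[
H(\pi)\le\E_\pi\big[(G+\ell)(\tilde\pi)^+\big]\le G(\pi)+O(\eps^3)\le\bar G(\pi).
\]
This proves (b). If $|\pi-\pi^*|\ge3\eps$, then (T1) is passed with probability at most $Ce^{-k\eps^2/C}=o(\eps)$, which proves (c).
\end{proof}

\subsection{Incentives under One Contract}

\begin{proposition}\label{prop:one}
For each active $p$ there is $N_0(p)$ such that, for $N\ge N_0(p)$, the contract $S_p$ is feasible and has the following properties.
\begin{enumerate}
\item[(a)] Type $p$ can obtain utility at least $\rho/2$.
\item[(b)] If any type $p'$ obtains utility at least $1$ with some strategy, then $|p'-p|^2\le\rho^2/N$, and the principal's expected excess return net of pay under that strategy is at least
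\[
Ns(p',z^*)-\rho^2-\big(\kappa(p)/B+\delta^{1/4}\big)\log N.
\]
In the fully observable variant the last term is absent.
\end{enumerate}
\end{proposition}

\begin{proof}
Call an event \emph{negligible} if its probability is $o(N^{-2})$, uniformly over types and strategies. Events of probability at most $Ce^{-N\eps^2/C}$ are negligible.

For (a), let type $p$ use $e^*$ on every deal and report truthfully. Then $\E\hat\pi=\pi^*$, $\E|\hat\pi-\pi^*|^2\le1/N$, and the event $|\hat\pi-\pi^*|>\eps$ is negligible. By Lemma~\ref{lem:pay}(a), his utility is at least $\rho-(K+3)-o(1)\ge\rho/2$.

For (b), fix $p'$, experiments of average cost $\bar c$, and a reporting rule $R$ that give utility at least $1$. For a signal profile $\bs$ and a report profile $\mathbf r$, let
\[
\pi[\bs,\mathbf r](r,v)=\frac1N\sum_i\one\{r_i=r\}\,g_{i\sigma_i}(v),
\]
with $g_{i\sigma}$ an arbitrary distribution for signals of probability zero. Returns are independent given $\bs$. So under any reporting rule, outside a negligible event, the empirical distribution is within $\eps$ of $\pi[\bs,\mathbf r]$. Define
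\[
\mathcal N=\big\{\bs:\ |\pi[\bs,R(\bs)]-\pi^*|\le4\eps\big\}.
\]
By Lemma~\ref{lem:pay}(c), outside a negligible event, $H(\hat\pi)\le\eps/2$ whenever $\bs\notin\mathcal N$.

\paragraph{Step 1: $\Pr[\mathcal N]\ge\eps^2$.}
Suppose not. Then $\E H(\hat\pi)\le\eps$, and positive utility forces $\bar c\le\eps$. By Bayes' rule, the expected $\ell_1$ distance between the posterior on deal $i$ and $p'$ is at most $\iota(e_i)$. Hence $\E|g_{i\sigma_i}-f_{p'}|\le\iota(e_i)$. Outside a negligible event, we therefore have $\frac1N\sum_i|g_{i\sigma_i}-f_{p'}|\le\delta$, and so
\begin{equation}\label{eq:product}
|\hat\pi(r,\cdot)-\hat\pi(r)f_{p'}|\le2\delta\quad\text{for every report }r.
\end{equation}

Suppose \eqref{eq:product} holds and $\chi(\hat\pi)=1$. Summing \eqref{eq:product} over $r\in A^*$ and using (T0) gives $|f_{p'}-g_+|\le C\delta$. Applying \eqref{eq:product} to $\sigma^\circ$, whose frequency is bounded below, shows that the empirical return distribution $\hat g$ of the deals reported as $\sigma^\circ$ satisfies $|\hat g-g_+|\le C\delta$. For every sample sequence that passes (T2), the ratio of its probability under $\hat g$ to its probability under $g_{\sigma^\circ}$ is
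\[
\exp\Big(m\sum_v\tilde g(v)\log\frac{\hat g(v)}{g_{\sigma^\circ}(v)}\Big)
\le e^{-m(D-C\sqrt\delta)}\le N^{-1-\delta^{1/3}/2}.
\]
Summing over these sequences gives the same bound for $\psi(\hat\pi)$. Since $\delta\ge(\log N)^{-1/4}$, this bound is $o(1/N)$. The expected payment is then $o(1)$, which contradicts utility at least $1$.

\paragraph{Step 2: the agent stays close to $\pi^*$.}
Apply bounded differences to the Hamming distance from $\bs$ to $\mathcal N$. The distance is zero with probability at least $\eps^2$, so its mean is at most $\sqrt{N\log\rho}$. It therefore exceeds $N^{2/3}$ only on a negligible event.

Define a second reporting rule by $R'(\bs)=R(\bs')$, where $\bs'$ is a nearest point of $\mathcal N$. Let $\hat\pi'$ be the empirical distribution under $R'$, with the same signals and returns. On $\mathcal N$ we have $\hat\pi'=\hat\pi$. Changing one signal moves $\pi[\bs,\mathbf r]$ by at most $2/N$. So, outside a negligible event,
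\[
|\hat\pi'-\pi^*|\le4\eps+2N^{-1/3}+\eps\le6\eps,
\]
and hence $\bar G(\hat\pi')\ge c^*-C\eps$. Using Lemma~\ref{lem:pay}(b) on $\mathcal N$ and the bound $H\le\eps/2$ off $\mathcal N$, we obtain, outside a negligible event,
\[
H(\hat\pi)\le\bar G(\hat\pi')-\frac{c^*}2\one\{\bs\notin\mathcal N\}.
\]
Let $\bar\pi=\E\hat\pi'$ and $w=\Pr[\bs\notin\mathcal N]$. By Jensen's inequality,
\begin{equation}\label{eq:pay}
\E H(\hat\pi)\le b(\bar\pi)+\frac{\rho+1}N-(K+1)|\bar\pi-\pi^*|^2-\frac{c^*w}2.
\end{equation}
On the other hand, positive utility and Lemma~\ref{lem:cost}, applied to $R'$, give $\E H(\hat\pi)\ge\bar c\ge b(\bar\pi)-K|\bar\pi-\pi^*|^2$. Therefore
\begin{equation}\label{eq:close}
|\bar\pi-\pi^*|^2+\frac{c^*w}2\le\frac{\rho+1}N.
\end{equation}
Since $p'-p=\mathsf p(\bar\pi)-\mathsf p(\pi^*)$, we get $|p'-p|^2\le C\rho/N\le\rho^2/N$.

\paragraph{Step 3: the principal's profit.}
The deals reported in $A^*$ earn an expected excess return of at least $N\val(\bar\pi)-CNw$. By \eqref{eq:pay}, \eqref{eq:close} and Lemma~\ref{lem:cost}, this amount less the expected payment is at least $Ns(p',z^*)-C\rho\ge Ns(p',z^*)-\rho^2$. This completes the fully observable case.

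It remains to bound the cost of funding the audited deals. The first sample, including its overlap with the second, changes profit by at most $Ck$. The second sample matters only if $\sigma^\circ\notin A^*$, and it contains at most $Cm^2/N=o(1)$ repeated draws in expectation. Given all reports and returns, each of its draws has expected excess return $x(\hat g)$. This is at least $x(g_{\sigma^\circ})-C\eps$ when $|\hat\pi-\pi^*|\le5\eps$, which by \eqref{eq:close} fails with probability $O(\rho/N)$. The expected cost of the audit is thus at most
\[
\beta m\big(x(g_{\sigma^\circ})^-+C\eps\big)+Ck
\le\Big(\frac{\kappa(p)}B+C\delta^{1/3}\Big)\log N,
\]
where we used $k\le2\eps\log N$ and $\sqrt\eps\le\delta^{1/3}$. Finally, $C\delta^{1/3}\le\delta^{1/4}$ for large $N$.
\end{proof}

\subsection{The Menu}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:observed}]
Let $P_N$ be the set of active $p$ with $N\ge N_0(p)$ and $\kappa(p)\le\rho$. The menu contains $S_p$ for each $p$ in a finite $N^{-3}$-dense subset of $P_N$. It also contains two \emph{idle} contracts. One funds nothing and pays $1$. The other funds everything and pays the average return. Both respect the cap for large $N$. For the finitely many remaining $N$, use any mechanism.

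Fix a type $p'$. His utility is at least $1$. If he selects an idle contract, he incurs no cost and implements the better of funding nothing and funding everything. If $p'$ is not active, this is efficient and the loss is $O(1)$.

If $p'$ is active, then $p'\in P_N$ for large $N$, so the menu contains some $S_p$ with $|p-p'|\le N^{-3}$. The laws of the $N$ states under $p$ and $p'$ differ by $O(N^{-2})$ in total variation. By copying type $p$, he obtains at least $\rho/2-o(1)$. So for large $N$ he does not select an idle contract.

In all remaining cases he selects some $S_p$ and obtains utility at least $1$, so Proposition~\ref{prop:one}(b) applies. Let $z^*$ be the policy fixed for $p$. Let $z'$ be a nearest policy that is efficient at $p'$, at distance $d$, and put $\Gamma=s(p')-s(p',z^*)$. Since $s(p,z^*)\ge s(p,z')$,
\[
\Gamma\le\sum_\theta(p'_\theta-p_\theta)x_\theta\big(y_\theta(z')-y_\theta(z^*)\big)
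\le C|p'-p|\,d\le C|p'-p|\sqrt{\Gamma/\alpha(p')},
\]
where $C$ depends only on the model. Hence $N\Gamma\le C^2\rho^2/\alpha(p')$, and
\begin{equation}\label{eq:final}
L_N(p')\le\Big(1+\frac{C^2}{\alpha(p')}\Big)\rho^2+\Big(\frac{\kappa(p)}B+\delta^{1/4}\Big)\log N.
\end{equation}
In the fully observable variant the last term is absent. Taking $\rho=\min\{\sqrt{\omega_N},(\log N)^{1/4}\}$ proves Theorem~\ref{thm:observed}.

For Theorem~\ref{thm:main}(i), take $\rho=(\log N)^{1/4}$. Since $\kappa(p)\le\rho$, \eqref{eq:final} gives $L_N(p')=O(\log^2N)$. Now let $p'$ be regular. The selected $p$ converges to $p'$ as $N\to\infty$. By compactness and uniqueness, its efficient policy converges to that of $p'$, and so do $c^*$, $g_+$ and every $g_\sigma$. The signal that attains $\lambda(p')$ remains admissible in the minimum defining $\lambda(p)$. Thus $\limsup\kappa(p)\le\kappa(p')$, and \eqref{eq:final} gives the claim.
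\end{proof}

\subsection{The Lower Bound}
\label{apx:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Fix a regular $p$ and write $\lambda=\lambda(p)$. If $\lambda=0$ there is nothing to prove. So assume $\lambda>0$, which means that $g_\sigma=g_+$ for every $\sigma\in A^*$. In this proof, the constants $C,C_0,C_1,d_0,\zeta$ depend only on $p$, the return distributions and the technology. It suffices to consider a subsequence along which $L:=L_N(p)=O(\log N)$.

\paragraph{Weighting outcomes by pay.}
Let $\Pr$ and $\E$ refer to the best response of type $p$, with experiments $e_i$, and let $d_i=|e_i-e^*|$. By \eqref{eq:loss} and Assumption~\ref{asp:growth}, $\sum_id_i^2\le CL$. Continuity of $c$ then gives
\[
\beta_N:=\frac{\sum_ic(e_i)}{BN}\longrightarrow\frac{c^*}B.
\]
Since $U_N(p)\ge0$, we have $\E t\ge\beta_NBN$. Define a probability measure $Q$ with density $t/\E t$ with respect to $\Pr$. This density is at most $1/\beta_N$. Put
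\[
q_{i\sigma}=Q[\sigma_i=\sigma,\ a_i=1],\qquad
X_i=\sum_\sigma q_{i\sigma}\,x(g_{i\sigma})^-.
\]
Using $x^+-ax\ge ax^-$ in \eqref{eq:loss}, we obtain
\begin{equation}\label{eq:budget}
L\ge\sum_i\reg(e_i)+\beta_N\sum_iX_i.
\end{equation}

\paragraph{The imitator.}
Type $p_+$ will select the same contract. Independently for each deal $i$, he generates a simulated signal with the same law $w_i$ as $\sigma_i$, and he applies the message rule of type $p$ to the simulated signals. Let $g'_{i\sigma}$ be the return distribution of his deal $i$ given the simulated signal $\sigma$, and let
\[
J_i=\sum_\sigma q_{i\sigma}\KL(g_{i\sigma}\|g'_{i\sigma}).
\]
Fix $\eta>0$. We claim that he can arrange
\begin{equation}\label{eq:deal}
J_i\le(1/\lambda+C\eta)X_i+C_0\,\reg(e_i)\quad\text{for every }i,
\end{equation}
while incurring costs only on deals with $d_i\ge\eta$.

All return distributions here are mixtures of the $f_\theta$, so they are bounded away from zero. For two of them, both $\KL(g\|g')$ and $\sum_vg(v)\log^2(g(v)/g'(v))$ are at most $C|g-g'|^2$. Choose $d_0>0$ so that, whenever $d_i<d_0$, each $w_i(\sigma)$ is bounded away from zero, $|g_{i\sigma}-g_\sigma|\le Cd_i$, and $x(g_{i\sigma})$ is bounded away from zero with the sign of $x(g_\sigma)$.

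If the imitator draws the simulated signal without diligence, then $g'_{i\sigma}=g_+$. For $d_i\ge d_0$ this gives $J_i\le C\le C_0\reg(e_i)$, for a large enough $C_0$. For $d_i<d_0$, the definition of $\lambda$ gives
\[
\KL(g_{i\sigma}\|g_+)\le
\begin{cases}
x(g_{i\sigma})^-/\lambda+C_1d_i&\text{if }\sigma\notin A^*,\\
Cd_i^2&\text{if }\sigma\in A^*.
\end{cases}
\]
With $q_i=\sum_{\sigma\notin A^*}q_{i\sigma}$, it follows that
\begin{equation}\label{eq:cross}
J_i\le X_i/\lambda+C_1q_id_i+Cd_i^2.
\end{equation}
We have $d_i^2\le C\reg(e_i)$ and $q_i\le\min\{1,CX_i\}$. So \eqref{eq:deal} holds if $d_i<\eta$, or if condition (a) of Definition~\ref{def:regular} holds.

It remains to treat $\eta\le d_i<d_0$ under condition (b). Here the imitator works on deal $i$ in order to cancel the middle term of \eqref{eq:cross}. Choose $\sigma'\notin A^*$ with $q_{i\sigma'}\ge q_i/|\Sigma|$, and any $\sigma''\in A^*$. He runs the experiment that (b) provides for $\sigma'$. Let $Z$ be the centered indicator of the signal in (b), and let $u(v)=\E_{p_+}[Z\one\{v_i=v\}]$. Changing the sign of $Z$ if needed, we have
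\[
\sum_vu(v)\frac{g_{\sigma'}(v)}{g_+(v)}\ge\zeta>0.
\]
Set $\tau=C_1|\Sigma|d_i/\zeta$. Given $Z$, he draws $\sigma'$ with probability $w_i(\sigma')(1+\tau Z)$, draws $\sigma''$ with probability $w_i(\sigma'')-\tau w_i(\sigma')Z$, and draws any other $\sigma$ with probability $w_i(\sigma)$. These are valid probabilities if $d_0$ is small enough, and shrinking $d_0$ does not increase $C_1$. The simulated signal has law $w_i$, and
\[
g'_{i\sigma'}=g_++\tau u,\qquad
g'_{i\sigma''}=g_+-\tau\frac{w_i(\sigma')}{w_i(\sigma'')}u,
\]
while $g'_{i\sigma}=g_+$ for the other signals. By Taylor expansion,
\[
\KL(g_{i\sigma'}\|g'_{i\sigma'})\le\KL(g_{i\sigma'}\|g_+)-\zeta\tau+Cd_i^2,
\qquad
\KL(g_{i\sigma''}\|g'_{i\sigma''})\le Cd_i^2.
\]
Since $q_{i\sigma'}\zeta\tau\ge C_1q_id_i$, we get $J_i\le X_i/\lambda+Cd_i^2$. This proves \eqref{eq:deal}.

\paragraph{Change of measure.}
Let
\[
\Lambda=\sum_ia_i\log\frac{g_{i\sigma_i}(v_i)}{g'_{i\sigma_i}(v_i)},
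\qquad
J=\sum_ia_i\KL(g_{i\sigma_i}\|g'_{i\sigma_i}).
\]
Consider the joint law of the (true or simulated) signals, the message, the contract's randomization and the funded returns. The imitator's law has density $e^{-\Lambda}$ with respect to that of type $p$. By Jensen's inequality, his expected payment is
\[
\E[te^{-\Lambda}]=\E t\cdot\E_Qe^{-\Lambda}\ge\beta_NBN\exp(-\E_Q\Lambda).
\]
He works on at most $CL/\eta^2=O(\log N)$ deals. His utility from this strategy is at most $U_N(p_+)\le L_N(p_+)$, which is at most $N^{o(1)}$ by consistency. Hence $\E_Q\Lambda\ge(1-o(1))\log N$.

Under $\Pr$, given the signals and the funded set, the terms of $\Lambda$ are independent and their means sum to $J$. Therefore
\[
\E(\Lambda-J)^2\le C\sum_i\E\big[a_i|g_{i\sigma_i}-g'_{i\sigma_i}|^2\big]\le CL.
\]
For the last step, the squared distance is at most $C\reg(e_i)$ if $d_i\ge d_0$ or $\sigma_i\in A^*$, and at most $Cx(g_{i\sigma_i})^-$ otherwise, so \eqref{eq:loss} applies. It follows that $\E_Q|\Lambda-J|\le\sqrt{CL}/\beta_N=o(\log N)$.

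Since $\E_QJ=\sum_iJ_i$, \eqref{eq:deal} and \eqref{eq:budget} now give
\[
(1-o(1))\log N\le\sum_iJ_i\le\max\Big\{\frac{1/\lambda+C\eta}{\beta_N},\,C_0\Big\}L.
\]
Letting $N\to\infty$ and then $\eta\to0$ yields $\liminf L/\log N\ge\min\{\kappa(p)/B,1/C_0\}$. This is the claim, with $B_0(p)=C_0\kappa(p)$.
\end{proof}

\section{Additional Proofs}
\label{apx:additional}

\subsection{Regularity in Binary Environments}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
The distributions $f_l$ and $f_h$ are distinct, hence linearly independent, and only $\gamma=\frac12$ is free. For each $A$, surplus is strongly concave in $\gamma$, so it falls quadratically away from its maximizer. Each $A$ that is part of no efficient policy has a fixed surplus gap. Both assumptions follow.

At an active $p$, the sets $\emptyset$, $\{\sigma_l\}$ and $\Sigma$ earn at most $\max\{0,x(f_p)\}$. So the unique efficient policy is $(\gamma^*,\{\sigma_h\})$. Then $g_+=g_{\sigma_h}$ and $x(g_{\sigma_l})<0$, which gives the formula for $\kappa$.

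The marginal benefit of accuracy is $px_h-(1-p)x_l$. If it exceeds $c'(1)$, concavity gives condition (a). If $\gamma^*<1$, then $p_+\in(0,1)$. Let $p_-<p_+$ be the posterior after $\sigma_l$, so that $g_{\sigma_l}=g_+-(p_+-p_-)(f_h-f_l)$. Under $p_+$ and accuracy $1$, the covariance of $\one\{\sigma_h\}$ with $g_{\sigma_l}(v)/g_+(v)$ is
\[
-p_+(1-p_+)(p_+-p_-)\sum_v\frac{(f_h(v)-f_l(v))^2}{g_+(v)}\ne0.
\]
This is condition (b).
\end{proof}

\subsection{Linear Loss without Overrides}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Since $x(f_p)<0$, a low signal of type $p$ implies a negative expected excess return at every accuracy. So only deals with high signals are funded.

Suppose type $p$ uses accuracy $\gamma$ on a deal. Let type $p'>p$ generate a simulated high signal with probability
\[
y_h=\frac{p\gamma}{p'}\ \text{ in state }h,\qquad
y_l=\frac{(1-p)(1-\gamma)}{1-p'}\ \text{ in state }l.
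\]
This reproduces both the probability of a high signal and the return distribution given a high signal. If he does so independently on every deal, and copies the contract and message rule of type $p$, he receives the same expected payment.

At $p'=p$ and $\gamma=\gamma^*$ we have $y_h>y_l$ and $y_h+y_l=1$. The derivative of $y_h+y_l$ in $p'$ there is $(p-\gamma^*)/(p(1-p))<0$. So we can fix $p'$ slightly above $p$, a neighborhood $I$ of $\gamma^*$ in $[\frac12,1]$ bounded away from $\frac12$, and $\varphi<1$, such that $y_h,y_l\le1$ for all $\gamma\ge\frac12$, while $y_h>y_l$ and $y_h+y_l\le\varphi$ for $\gamma\in I$.

For $\gamma\in I$, type $p'$ examines the deal with probability $y_h+y_l$, at accuracy $y_h/(y_h+y_l)\le\gamma$. Otherwise he skips it and records a low signal. This generates the required probabilities and saves at least $\zeta'=(1-\varphi)\inf_Ic>0$ in expected cost. For $\gamma\notin I$, he learns the state at cost $c(1)$ and then randomizes.

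By \eqref{eq:loss} and Assumption~\ref{asp:growth}, at most $CL_N(p)$ deals have accuracy outside $I$, where $C$ does not depend on $N$ or the mechanism. Therefore
\[
L_N(p')\ge U_N(p')\ge U_N(p)+\zeta'N-C\big(\zeta'+c(1)\big)L_N(p).
\]
Since $U_N(p)\ge0$, the theorem follows. The argument does not use the cap.
\end{proof}

\subsection{The Threshold in the Numerical Example}
\label{apx:example}

At $p=\frac12$ we have $g_+=f_h$ and $\lambda=1/\log3$. For a posterior $\mu$, convexity gives $\KL(f_\mu\|f_h)\le\frac25(1-\mu)\log3$, and $x(f_\mu)^-=\frac25(1-2\mu)^+$. Hence
\[
\lambda\KL(f_\mu\|f_h)-x(f_\mu)^-\le\tfrac25\min\{\mu,1-\mu\}.
\]
At accuracy $\gamma$, the right side equals $\frac25(1-\gamma)$ for both signals. Also,
\[
\reg(\gamma)=\tfrac25(1-\gamma)-c(1)+c(\gamma)\ge\tfrac13(1-\gamma).
\]
An imitator who never works therefore achieves \eqref{eq:deal} with $C_0=6/(5\lambda)$. The proof in Appendix~\ref{apx:lower} then applies with $B_0=C_0\kappa=\frac65c^*=\frac1{50}$.

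\end{document}
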